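\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Chit}{C_{\mathrm{hit}}}
\newcommand{\Ctar}{C_{\mathrm{tar}}}
\newcommand{\Cces}{C_{\mathrm{ces}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\nrun}{n_{\mathrm{run}}}

\title{Minimax Regret of Parameterized Policies in Average-Reward Unichain MDPs: Two Parameters Already Cost the Full Target Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

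\begin{document}
\maketitle

\begin{abstract}
Ganesh and Aggarwal showed that a natural actor-critic method has regret $\tilde O((\Chit+\Ctar)^2\Ctar\sqrt T)$ in unichain Markov Decision Processes (MDPs), plus approximation terms that are linear in $T$. Here $\Chit$ is the time needed to reach the recurrent class, and $\Ctar$ is the target time, or Kemeny's constant. We ask how far this can be improved. Fix any smooth, non-degenerate policy class with $d$ parameters in a bounded domain. We prove that, up to logarithms, the minimax regret against the best policy in the class is
\[
\min\{T,\ \Chit+\Ctar^{3/4}\sqrt T\}\quad\text{if } d=1,\qquad
\min\{T,\ \Chit+\Ctar\sqrt T\}\quad\text{if } d\ge2,
\]
where for $d\ge3$ the upper bound requires $T\ge\Ctar^4$. There is no linear approximation term. The lower bound uses an MDP that decodes the policy parameter from the learner's actions while keeping Kemeny's constant small. We also show that reducing the policy approximation term by any constant factor, from the level attained without learning, is as costly as removing it.
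\end{abstract}

\section{Introduction}

In average-reward Reinforcement Learning (RL), an agent follows one uninterrupted trajectory and is judged by its regret over $T$ steps. When the state space is large, the agent usually searches a class of policies $\pi_\theta$ with a small number $d$ of parameters. Regret bounds then depend on how quickly these policies reach their long-run behavior.

Ganesh and Aggarwal \citep{GA} obtained such a bound for unichain MDPs, which may be periodic and may have transient states. They replaced the mixing time by two constants, $\Chit$ and $\Ctar$. With $C=\Chit+\Ctar$, their algorithm NAC-B satisfies
\begin{equation}\label{eq:GA}
\E[\Reg_T]\le\tilde O\big(T(\sqrt{\epsilon_{\mathrm{bias}}}+\sqrt{\epsilon_{\mathrm{app}}})+\sqrt T(C^2\Ctar+\Ctar)\big),
\end{equation}
where $\epsilon_{\mathrm{bias}}$ and $\epsilon_{\mathrm{app}}$ are the approximation errors of the actor and the critic.

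The regret in \eqref{eq:GA} is measured against the best policy \emph{in the class}, so the linear terms are not forced by the benchmark. They are also not minor. Naskar et al.\ \citep{Naskar} recently showed that if the assumptions behind \eqref{eq:GA} hold on all of $\R^d$, then every policy in the class is already within $O(\sqrt{\epsilon_{\mathrm{bias}}})$ of optimal. We therefore ask for the best dependence on $\Chit$ and $\Ctar$ in a guarantee that improves on this level. We determine it up to logarithms, for every fixed smooth, non-degenerate parameterization.

\subsection{Related works}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Result} & \textbf{Regret} & \textbf{Linear terms} & \textbf{Bound}\\\hline
Two-state instance \citep{JOA} & $\Omega(\sqrt{\Ctar T})$ & -- & Lower\\\hline
NAC-B \citep{GA} & $\tilde O(C^2\Ctar\sqrt T)$ & Yes & Upper\\\hline
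This work, $d=1$ & $\tilde\Theta(\Chit+\Ctar^{3/4}\sqrt T)$ & No & Both\\\hline
This work, $d\ge2$ & $\tilde\Theta(\Chit+\Ctar\sqrt T)$ & No & Both\\\hline
\end{tabular}
\caption{Regret in unichain MDPs for a fixed number $d$ of policy parameters and large $T$.}
\end{table}

\textbf{Actor-Critic Approaches:} The bound \eqref{eq:GA} follows the ergodic analysis of \citep{GMA} and was extended to constrained MDPs in \citep{SA}. The method of \citep{Naskar} uses weaker compatibility conditions. All these guarantees contain an approximation term.

\textbf{Tabular Approaches:} The lower bound $\Omega(\sqrt{D|\cS||\cA|T})$ of \citep{JOA}, where $D$ is the diameter, is matched by span-based algorithms \citep{ZJ,BZ,ZZC}. In its many-state instances the comparator can choose its action separately in each state. A fixed class with one or two parameters cannot, so the bound that carries over directly is the two-state bound $\sqrt{\Ctar T}$. Chen et al.\ \citep{Chen} find the minimax cost of estimating $Q^*$ in tabular unichain MDPs in terms of the Ces\`aro mixing time. Our Algorithm~\ref{alg:two} borrows doubling episodes from \citep{JOA}, and optimism under a span constraint from \citep{BT}.

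\textbf{Agnostic Policy Search:} Competing with the best policy in a class has been studied for finite classes under average reward \citep{ALB}, and in episodic problems through importance sampling \citep{KMN,Papini} and the spanning capacity \citep{Jia}. Algorithm~\ref{alg:one} combines importance sampling with successive elimination \citep{EMM}. The exponential lower bound of \citep{Du} lets $d$ grow. The lower bounds of \citep{Pac} concern stationary points in a black-box model. None of these works constrains Kemeny's constant.

\textbf{Finite-Memory Estimation:} Random-walk tests for a coin's bias go back to \citep{HC}. Estimating one bias to accuracy $1/m$ takes $\Theta(m^2)$ states \citep{LR}, and \citep{BOS} builds such an estimator from a chain of tests. Our decoder uses this idea. We must bound the expected number of returns to each state, as well as the number of states.

\subsection{Main contributions}

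\begin{itemize}[leftmargin=*]
\item \textbf{A Lower Bound for Every Parameterization:} Every algorithm suffers $\tilde\Omega(\Ctar\sqrt T)$ regret on every non-degenerate class with $d\ge2$, and $\tilde\Omega(\Ctar^{3/4}\sqrt T)$ when $d=1$. The first case includes a softmax over three actions that ignores the state. To our knowledge, these are the first bounds for fixed $d$ that exceed $\sqrt{\Ctar T}$.

\item \textbf{Matching Upper Bounds:} Both exponents are attained, with $\Chit$ as an additive cost, no approximation terms, and no dependence on $|\cS|$ or $|\cA|$. Theorem~\ref{thm:main} gives the joint rate in $\Ctar$ and the Ces\`aro mixing constant.

\item \textbf{A Threshold for the Approximation Term:} By \citep{Naskar}, a fixed policy has regret at most $T\sqrt{2\epsilon_{\mathrm{bias}}}+C$. We show that if the first term is multiplied by any $\gamma<1$, the second must grow to the full minimax rate. The instances satisfy every hypothesis of \citep{GA} (Theorem~\ref{thm:floor}).

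\item \textbf{Technical Challenges:} An MDP with $\Ctar\le K$ has at most $2K+1$ recurrent states. For $d=2$ we need about $K$ of them to be destinations that can be selected by tuning $\theta$. The MDP must then measure each coordinate to accuracy $K^{-1/2}$, and one such measurement already adds about $K$ to Kemeny's constant. We cannot afford a separate copy of the second measurement for each outcome of the first. We avoid this by reading the digits of $\theta$ from least to most significant.
\end{itemize}

\section{Problem Formulation and Preliminaries}

A \emph{parameterization} consists of a finite action set $\cA$, a finite feature set $\cX$, a closed cube $\Theta\subset\R^d$, and distributions $\pi_\theta(\cdot|x)$ on $\cA$ for $\theta\in\Theta$ and $x\in\cX$. An MDP $\cM$ has a finite state space $\cS$, a kernel $P$, rewards $r(s,a)\in[0,1]$, an initial state $s_0$, and a feature $x(s)\in\cX$ for each state. We put $\pi_\theta(a|s)=\pi_\theta(a|x(s))$. Features let us hold the policy class fixed while the MDP varies. The choice $\cX=\cS$ gives an arbitrary parameterized class on a given MDP.

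Let $P_\theta$ and $r^\theta$ be the transition matrix and mean reward under $\pi_\theta$.

\begin{assumption}\label{as:uni}
For each $\theta\in\Theta$, the chain $P_\theta$ has exactly one recurrent class $\cS_R^\theta$.
\end{assumption}

Let $d^\theta$ be the stationary distribution, $J(\theta)=\sum_s d^\theta(s)r^\theta(s)$, and $J^*=\sup_\theta J(\theta)$. The regret is $\Reg_T=\sum_{t<T}(J^*-r(s_t,a_t))$. Write $T_E=\inf\{t\ge0:s_t\in E\}$. The constants of \citep{GA} are
\[
\Chit=\sup_\theta\max_{s\in\cS}\E^\theta_s[T_{\cS_R^\theta}],\qquad
\Ctar=\sup_\theta\sum_{s'\in\cS_R^\theta}d^\theta(s')\,\E^\theta_s[T_{s'}].
\]
The last sum is the same for every $s\in\cS_R^\theta$ \citep[Ch.~2]{AF}. We also use the Ces\`aro mixing constant
\[
\Cces=\sup_\theta\ \max_{s\in\cS_R^\theta}\ \sup_{t\ge1}\ t\,\Big\|\frac1t\sum_{i=0}^{t-1}P_\theta^i(s,\cdot)-d^\theta\Big\|_{\mathrm{TV}} .
\]

\begin{remark}
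Lemma~\ref{lem:basic} shows that $\Cces\le\Ctar$ and $|\cS_R^\theta|\le2\Ctar+1$. The remark on scalability in \citep{GA} treats $C$ as a Ces\`aro mixing time, but the two can be far apart. A chain that jumps to a uniform state among $n$ has $\Cces<1$ and $\Ctar=n-1$. The two constants lead to different minimax rates.
\end{remark}

Let $\mathfrak M(h,K,\tau)$ be the set of MDPs that satisfy Assumption~\ref{as:uni} with $\Chit\le h$, $\Ctar\le K$ and $\Cces\le\tau$. Define
\[
\mathfrak R_T(h,K,\tau)=\inf_{\text{algorithms}}\ \sup_{\cM\in\mathfrak M(h,K,\tau)}\E[\Reg_T].
\]
An algorithm knows $T,h,K,\tau$, the parameterization, the states and their features. It observes states and rewards, and may choose actions by any rule, inside or outside the class.

\section{Proposed Construction and Algorithms}\label{sec:constr}

\textbf{Preliminaries:} The assumptions in Section~\ref{sec:as} provide pairs $(x_i,a_i)$, $i=1,\dots,d$, for which the functions $p_i(\theta)=\pi_\theta(a_i|x_i)$ have independent gradients at an interior point. By the inverse function theorem, the image of $(p_1,\dots,p_d)$ contains a cube $\prod_i[\alpha_i,\alpha_i+\beta]$. Shrink $\beta>0$ so that all action probabilities lie in $[\beta,1-\beta]$, which is possible by compactness.

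Fix $\eta\in(0,1/10]$, $m=2^\ell$ with $\ell\ge1$, $B\ge\max\{2/\eta,1/\beta\}$, and $\epsilon\in(0,1/4]$. Let $\mathcal Z=\{0,\dots,m-1\}^d$ and $M=m^d$. For each $z\in\mathcal Z$ choose $\theta_z$ with
\[
p_i(\theta_z)=\alpha_i+\beta z_i/m\qquad(i=1,\dots,d).
\]

\textbf{Comparators:} The comparator with coordinate $i$, threshold $q$ and width $w$ has states $-w+1,\dots,w-1$, all with feature $x_i$. It is entered at $0$. Action $a_i$ moves up by one with probability $1-q$. Any other action moves down by one with probability $q$. Otherwise the state stays put. The comparator exits with the answer \emph{high} on reaching $w$, and \emph{low} on reaching $-w$. Under $\pi_\theta$ its drift is $p_i(\theta)-q$.

\textbf{Scanners:} Fix a level $j\in\{0,\dots,\ell-1\}$, a coordinate $i$, and a residue $\zeta\in\{0,\dots,2^j-1\}$. Put $k_j=m/2^j$. The scanner $(j,i,\zeta)$ runs comparators $b=0,1,\dots,k_j-2$ for coordinate $i$, in this order, with thresholds and width
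\[
q_b=\alpha_i+\frac{\beta\zeta}{m}+\frac{\beta(b+1/2)}{k_j},\qquad
w_j=\Big\lceil\frac{2k_j}{\beta}\ln\frac{2dm}{\eta}\Big\rceil .
\]
It stops at the first $b$ that answers low, or sets $b=k_j-1$ if none does. It outputs only the parity of $b$.

\textbf{The decoder:} The decoder has stages $(j,i)$ in lexicographic order. For each stage and each string of outputs from earlier stages, it contains a separate copy of the scanner $(j,i,\zeta)$. Here $\zeta$ is the integer whose binary digits $0,\dots,j-1$ are the outputs of stages $(0,i),\dots,(j-1,i)$. Each exit leads directly to the entry of the next comparator. After the last stage, the outputs are the binary digits of some $z\in\mathcal Z$, which is the decoder's output.

\textbf{The hard instances:} The MDP $\cM_{z^*}$, for $z^*\in\mathcal Z$, consists of a root $s_\circ$, the decoder, \emph{arm states} $(z,y)$ and two \emph{holding states} $(\mathsf{hold},y)$, where $z\in\mathcal Z$ and $y\in\{0,1\}$. The root is the initial state and has feature $x_1$. Arm and holding states share one feature $x_\star$, which is arbitrary, and have reward $y$. All other states have reward $1/2$.

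A \emph{draw at $z$} is a transition to $(z,y)$ with a fresh bit $y\sim\mathrm{Bernoulli}(1/2+\epsilon\mathbf 1\{z=z^*\})$. The remaining transitions are as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item The root enters the decoder with probability $1/(\eta B)$, and otherwise stays put.
\item The transition in which the decoder outputs $z$ is a draw at $z$.
\item At $(z,y)$, action $a_1$ makes a draw at $z$ with probability $1/B$, and otherwise stays put.
\item At $(z,y)$ under any other action, and at $(\mathsf{hold},y)$ under every action, the next state is the root with probability $1/B$, and $(\mathsf{hold},y)$ otherwise.
\end{itemize}
Thus a drawn bit expires with probability $1/B$ at each step, whatever the learner does.

\textbf{The algorithms:} Both algorithms first play an arbitrary $\pi_\theta$ for $\lceil2h\rceil\lceil\log_2T\rceil$ steps and discard these data. They then search a grid $\Theta_T\subset\Theta$ that has a point within distance $1/(2\tau G_1T)$ of every parameter, where $G_1$ bounds the score. If $\theta_t$ is the parameter played at time $t$, put
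\[
\rho_t^\theta=\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta_t}(a_t|s_t)}\le\kappa\coloneqq e^{G},\qquad G\coloneqq G_1\operatorname{diam}(\Theta).
\]

Algorithm~\ref{alg:one} shares data between nearby parameters. Let $H=\lceil4\tau\rceil\lceil\log_2T\rceil$. Let $(\psi_i)_{0\le i<H}$ be the law of a sum of $\lceil\log_2T\rceil$ independent uniform elements of $\{0,\dots,\lceil4\tau\rceil-1\}$. For a block of $H$ steps starting at time $t$, define
\begin{equation}\label{eq:Z}
Z^\theta=\Big(\prod_{i<H}\rho^\theta_{t+i}\Big)\sum_{i<H}\psi_i\,r(s_{t+i},a_{t+i}).
\end{equation}

\begin{algorithm}[ht]
\caption{Elimination with Local Importance Sampling}\label{alg:one}
\begin{algorithmic}[1]
\State Split $\Theta$ into $\lceil2G\sqrt H\rceil^d$ equal cubes. Mark all of $\Theta_T$ active. Set $R=\lceil\log_2(T^2|\Theta_T|)\rceil$.
\For{phase $k=1,2,\dots$}
\For{each cube that contains an active parameter}
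\State Play one such parameter for $R$ groups of $48\cdot4^k$ blocks.
\State For each active $\theta$ in the cube, let $\hat J(\theta)$ be the median of the group means of $Z^\theta$.
\EndFor
\State Deactivate each $\theta$ with $\hat J(\theta)<\max_{\theta'\text{ active}}\hat J(\theta')-4\cdot2^{-k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:two} shares data between visits to the same state. For $\theta\in\Theta_T$, $g\in[0,1]$ and $v:\cS\to[-\tau,\tau]$, let
\[
X_t(\theta,g,v)=\rho^\theta_t\big(r(s_t,a_t)-g+v(s_{t+1})-v(s_t)\big).
\]
Put $\xi=\min\{1/(400\kappa\tau),\sqrt{K/(\tau T)}\}$ and $\iota=\ln(45K^2T^2|\Theta_T|)$. Call $(\theta,g,v)$ \emph{plausible} if, for every state $s$, the set $I_s$ of past visits to $s$ satisfies
\begin{equation}\label{eq:test}
\Big|\sum_{t\in I_s}X_t\Big|\le\xi\sum_{t\in I_s}X_t^2+\frac\iota\xi .
\end{equation}

\begin{algorithm}[ht]
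\caption{Optimism over Plausible Solutions of the Bellman Equation}\label{alg:two}
\begin{algorithmic}[1]
\For{each episode}
\State Set $N(s)=|I_s|$ for all $s$.
\State Choose a plausible $(\theta,g,v)$ with the largest $g$, or any triple if none is plausible.
\State Play $\pi_\theta$ until, for some $s$, the episode contains $\max\{1,N(s)\}$ steps taken from $s$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Minimax Regret for Unichain MDPs}

\subsection{Assumptions}\label{sec:as}

\begin{assumption}\label{as:score}
Each $\pi_\theta(a|x)$ is positive and continuously differentiable in $\theta$, with $\|\nabla_\theta\log\pi_\theta(a|x)\|\le G_1$.
\end{assumption}

\begin{assumption}\label{as:nd}
At some interior point of $\Theta$, the vectors $\nabla_\theta\log\pi_\theta(a|x)$, $(x,a)\in\cX\times\cA$, span $\R^d$.
\end{assumption}

\textbf{Comments on Assumptions~\ref{as:score}--\ref{as:nd}:} A bounded score is also assumed in \citep{GA}. Assumption~\ref{as:nd} holds if the Fisher matrix
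\[
F(\theta)=\E_{s\sim d^\theta,\,a\sim\pi_\theta}\big[\nabla\log\pi_\theta(a|s)\nabla\log\pi_\theta(a|s)^\top\big]
\]
is invertible at one interior parameter in one MDP. Only the lower bounds use it.

For Theorem~\ref{thm:floor} we recall the remaining hypotheses of \citep{GA}. The score is $G_2$-Lipschitz, $F(\theta)\succeq\mu I$, and $J$ is $L$-smooth. The critic has features $\phi$ of norm at most one. The quadratic form of $\E_\theta[\phi(s)(\phi(s)-\phi(s'))^\top]$, for a stationary transition $(s,s')$, is at least $\lambda\|\cdot\|^2$ on the orthogonal complement of its kernel. The error $\epsilon_{\mathrm{app}}$ is zero when $\phi$ spans all value functions. Finally,
\[
\epsilon_{\mathrm{bias}}=\sup_\theta\tfrac12\,\E_{(s,a)\sim\nu^*}\Big[\big(A^\theta(s,a)-\nabla J(\theta)^\top F(\theta)^{-1}\nabla\log\pi_\theta(a|s)\big)^2\Big],
\]
where $A^\theta$ is the advantage function and $\nu^*$ is the occupancy measure of an optimal policy of the MDP.

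\subsection{Main Result}

In upper bounds, $\tilde O$ hides powers of $\log T$ and factors that depend only on $d$ and $G$.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions~\ref{as:score}--\ref{as:nd} hold. There are $c>0$ and $\tau_0\ge2$, depending only on the parameterization, with the following property. Let $T\ge2$, $h\ge0$ and $\tau_0\le\tau\le K\le\infty$ with $\tau$ finite, and put $\Gamma=\min\{K,\tau^{d/2}\}$. Then
\begin{align*}
\text{(a)}\quad&\mathfrak R_T(h,K,\tau)\ge c\min\big\{T,\ h+\sqrt{\tau\Gamma T}\,(\log\tau)^{-3d/2}\big\},\\
\text{(b)}\quad&\mathfrak R_T(h,K,\tau)\le\tilde O\big(h+\min\big\{\tau^{(d+2)/4}\sqrt T,\ \sqrt{\tau KT}+\tau K^2\big\}\big).
\end{align*}
Hence $\mathfrak R_T=\tilde\Theta(\min\{T,h+\sqrt{\tau\Gamma T}\})$ for all $T$ if $K\ge\tau^{d/2}$, and for $T\ge\tau K^3$ otherwise.
\end{theorem}

Since $\Cces\le\Ctar$, the choice $\tau=K$ constrains only the two constants of \citep{GA}.

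\begin{corollary}\label{cor:main}
Over MDPs with $\Chit\le h$ and $\Ctar\le K$, where $K\ge\tau_0$, the minimax regret is
\[
\tilde\Theta\big(\min\{T,\,h+K^{3/4}\sqrt T\}\big)\ \text{ if }d=1,\qquad
\tilde\Theta\big(\min\{T,\,h+K\sqrt T\}\big)\ \text{ if }d\ge2.
\]
This holds for all $T$ when $d\le2$, and for $T\ge K^4$ when $d\ge3$.
\end{corollary}

The last restriction covers the whole range in which \eqref{eq:GA} is informative, since $K^3\sqrt T\le T$ requires $T\ge K^6$.

The choice $K=\infty$ gives the rate $\tau^{(d+2)/4}\sqrt T$ in terms of Ces\`aro mixing alone. So if $C$ is read as a Ces\`aro mixing time, the linear terms in \eqref{eq:GA} cannot be removed at a cubic cost once $d>10$. With $\Ctar$ as defined, a linear cost suffices for every fixed $d$.

\textbf{Keeping part of the approximation term:} One might hope to avoid the lower bound by retaining some multiple of $T\sqrt{\epsilon_{\mathrm{bias}}}$. Corollary~3.6 of \citep{Naskar} states, in our normalization, that if $J$ is differentiable, the score is bounded and $F(\theta)\succeq\mu I$ on all of $\R^d$, then every $\pi_\theta$ is within $\sqrt{2\epsilon_{\mathrm{bias}}}$ of optimal. Playing one fixed policy therefore gives
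\begin{equation}\label{eq:trivial}
\E[\Reg_T]\le T\sqrt{2\epsilon_{\mathrm{bias}}}+\Chit+\Ctar .
\end{equation}
The next theorem shows that the coefficient in \eqref{eq:trivial} is a sharp threshold.

\begin{theorem}\label{thm:floor}
For each $d$ there is a periodic parameterization on $\R^d$, with $G_1=G_2=1$, such that the following holds. For each $\gamma\in[0,1)$ there are $c,\tau_0>0$ such that, for $T,K,\tau$ as in Theorem~\ref{thm:main} and every algorithm, some $\cM\in\mathfrak M(0,K,\tau)$ has
\[
\E[\Reg_T]\ge\gamma\,T\sqrt{2\epsilon_{\mathrm{bias}}}+c\min\big\{T,\ \sqrt{\tau\Gamma T}\,(\log\tau)^{-3d/2}\big\}.
\]
This MDP satisfies all hypotheses of \citep{GA} on $\R^d$, with $\mu=(1-\gamma)/(320d)$ and $\epsilon_{\mathrm{app}}=0$.
\end{theorem}

By periodicity, Theorem~\ref{thm:main}(b) applies to this class. In the range where its two bounds match, the optimal remainder therefore has the same order for every $\gamma<1$ as for $\gamma=0$.

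We now outline the proofs.

\textbf{Controlling the target time:} Given a recurrent root $s_\circ$, let the \emph{weight} $\wt^\theta(s)$ of $s\ne s_\circ$ be the expected number of visits to $s$ before reaching the root, starting from $s$. The total weight bounds $\Ctar$ (Lemma~\ref{lem:basic}). A scanner at level $j$ has weight $\tilde O(m^2/4^j)$, and there are $O(2^{dj})$ of them. The expensive scanners thus run when there is almost nothing to remember, and the two factors balance at $d=2$.

\begin{lemma}\label{lem:decoder}
There is $c_0$, depending only on $d,\beta,\eta$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item under $\pi_{\theta_z}$, the decoder outputs $z$ with probability at least $1-\eta$;
\item under every $\pi_\theta$, the expected time to leave the decoder from any of its states is at most $c_0\ell^2m^2$;
\item under every $\pi_\theta$, the total weight of the decoder is at most $c_0\ell^3m^{\max\{d,2\}}$.
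\end{enumerate}
\end{lemma}

The constraints $m^2\lesssim\tau$ and $m^d\lesssim K$ leave room for about $\Gamma$ arms.

\textbf{Reduction to a bandit:} The learner sees about one new bit every $B$ steps, even if it steers the decoder with a policy outside the class. It therefore faces an $M$-armed bandit with $T/B$ rounds, each worth $B$.

\begin{lemma}\label{lem:bandit}
Let $M\ge1/\eta$ and $\epsilon=\min\{1/4,\ \eta\sqrt{M/(2+2T/B)}\}$. Every algorithm has $\E[\Reg_T]\ge(1-5\eta)\epsilon T$ on some $\cM_z$. Moreover $\epsilon T\ge\frac\eta2\min\{T,\sqrt{MBT}\}$.
\end{lemma}

\textbf{Matching the two constraints:} Parameters within distance about $\tau^{-1/2}$ have comparable laws on a block. There are also at most $2K+1$ recurrent states. Each fact gives one upper bound.

\begin{theorem}\label{thm:one}
Under Assumption~\ref{as:score}, for $\tau\ge1$, Algorithm~\ref{alg:one} has $\E[\Reg_T]\le\tilde O(h+\tau^{(d+2)/4}\sqrt T)$ on $\mathfrak M(h,\infty,\tau)$.
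\end{theorem}

\begin{theorem}\label{thm:two}
Under Assumption~\ref{as:score}, for $K,\tau\ge1$, Algorithm~\ref{alg:two} has $\E[\Reg_T]\le\tilde O(h+\sqrt{\tau KT}+\tau K^2)$ on $\mathfrak M(h,K,\tau)$.
\end{theorem}

Appendix~\ref{app:basic} collects facts on unichain MDPs. Appendices~\ref{app:decoder}--\ref{app:two} prove the four statements above, and Appendices~\ref{app:main}--\ref{app:floor} deduce Theorems~\ref{thm:main} and~\ref{thm:floor}.

\section{Conclusion}

For a fixed smooth policy class on a bounded domain, the linear terms in \eqref{eq:GA} can be removed and $\Chit$ can be made additive. The exponent of $\Ctar$ can then be lowered from $3$ to $1$, or to $3/4$ for one parameter, and no further.

Some limitations remain. Our algorithms need bounds on the constants, search a grid, and have guarantees that grow exponentially with $d$ or $G$. They establish the minimax rate but are not practical substitutes for NAC-B. For $d\ge3$ we have not matched the lower bound when $T<\tau K^3$. Finally, in Theorem~\ref{thm:floor} the quantities $d,G_1,G_2,\mu$ are fixed, but $L$, $\lambda$ and the critic's dimension depend on the instance. The theorem does not exclude better bounds for a learner that is given an accurate, well-conditioned critic of small dimension.

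\appendix

\section{General Properties of Unichain MDPs}\label{app:basic}

These facts are standard. The two inequalities in (ii) are from \citep{RR} and \citep{Hunter}. We include short proofs.

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:uni} and~\ref{as:score} hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The class $\cS_R^\theta=\cS_R$ does not depend on $\theta$, and no action leaves it.
\item $\Cces\le\Ctar$ and $|\cS_R|\le2\Ctar+1$.
\item On $\cS_R$, the equation $J(\theta)+V^\theta=r^\theta+P_\theta V^\theta$ has a solution with $|V^\theta|\le\Cces$. The function $J$ is $(1+\Cces)G_1$-Lipschitz.
\item For any $s_\circ\in\cS_R$,
\[
\Cces\le2\sup_\theta\max_{s\in\cS_R}\E^\theta_s[T_{s_\circ}],\qquad
\Ctar\le\sup_\theta\sum_{s\in\cS_R\setminus\{s_\circ\}}\wt^\theta(s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every action has positive probability, so the transition graph of $P_\theta$ is the union of the graphs of all actions.

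(ii) For any random time $\sigma$ and any set $E$,
\begin{equation}\label{eq:shift}
\Big|\sum_{i<t}\mathbf 1_E(s_i)-\sum_{i<t}\mathbf 1_E(s_{\sigma+i})\Big|\le\sigma .
\end{equation}
Let $\sigma$ be the hitting time of an independent target with law $d^\theta$. Then every $s_{\sigma+i}$ has law $d^\theta$, and $\E[\sigma]\le\Ctar$. Taking expectations gives $\Cces\le\Ctar$.

From a stationary start, a union bound gives $\Pr(T_s\ge t)\ge1-td^\theta(s)$. By convexity, for $s\in\cS_R$,
\[
\E[T_s]\ge\sum_{t\ge1}(1-td^\theta(s))_+\ge\int_0^\infty(1-td^\theta(s))_+\,dt-\frac12=\frac1{2d^\theta(s)}-\frac12 .
\]
Multiplying by $d^\theta(s)$ and summing gives $\Ctar\ge(|\cS_R|-1)/2$.

(iii) The Ces\`aro limit of the sums $\sum_{i<t}(P_\theta^ir^\theta-J(\theta))$ solves the equation \citep[Ch.~8]{Put}. Each sum is at most $\Cces$ in absolute value, because $r^\theta\in[0,1]$. Averaging the equation under $d^{\theta'}$ gives
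\[
J(\theta')-J(\theta)=\sum_{s,a}d^{\theta'}(s)\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)\Big(r(s,a)+\sum_{s'}P(s'|s,a)V^\theta(s')\Big).
\]
Finally, $\sum_a|\pi_{\theta'}(a|s)-\pi_\theta(a|s)|\le G_1\|\theta'-\theta\|$.

(iv) Let $t_\circ=\max_{s\in\cS_R}\E_s^\theta[T_{s_\circ}]$. By \eqref{eq:shift} with $\sigma=T_{s_\circ}$, the expected number of visits to $E$ in $t$ steps from any recurrent start is within $t_\circ$ of its value from $s_\circ$. Apply this to the starts $s$ and $d^\theta$ to get the first bound. The second follows from the commute-time identity $\wt^\theta(s)=d^\theta(s)(\E^\theta_s[T_{s_\circ}]+\E^\theta_{s_\circ}[T_s])$ \citep[Sec.~2.2]{AF}, which gives $d^\theta(s)\E^\theta_{s_\circ}[T_s]\le\wt^\theta(s)$.
\end{proof}

\textbf{Common steps for the upper bounds:} By Markov's inequality, each stretch of $\lceil2h\rceil$ steps reaches $\cS_R$ with probability at least $1/2$. The initial phase therefore fails with probability at most $1/T$, and costs $O((h+1)\log T)$ regret in total. From now on we assume that $s_0\in\cS_R$, and write $T$ for the remaining horizon.

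We may assume $\tau\le T$, and $K\le T$ in Theorem~\ref{thm:two}, since otherwise the bounds are trivial. Then $\log|\Theta_T|=\tilde O(1)$. By Lemma~\ref{lem:basic}(iii), $J_T^*\coloneqq\max_{\Theta_T}J\ge J^*-1/T$.

Suppose that stopping times divide the horizon into at most $\nrun$ runs. Suppose also that $\theta_t$ and a function $f_t$ with $|f_t|\le f_{\max}$ are fixed at the start of each run. Replacing $P_{\theta_t}f_t(s_t)$ by $f_t(s_{t+1})$ preserves expectations, and the sum then telescopes within each run. Hence
\begin{equation}\label{eq:tel}
\Big|\E\sum_{t<T}(P_{\theta_t}f_t-f_t)(s_t)\Big|\le2f_{\max}\nrun .
\end{equation}
Taking $f_t=V^{\theta_t}$ gives
\begin{equation}\label{eq:decomp}
\E[\Reg_T]\le1+2\tau\nrun+\E\sum_{t<T}\big(J_T^*-J(\theta_t)\big).
\end{equation}

\section{Proof of Lemma~\ref{lem:decoder}}\label{app:decoder}

\textbf{One comparator:} Write $p=p_i(\theta)$. The walk moves up with probability $u=p(1-q)$ and down with probability $v=(1-p)q$. Both $p$ and $q$ lie in $[\beta,1-\beta]$, so $u,v\ge\beta^2$. Also $u-v=p-q$. By symmetry, assume $p\ge q$. The gambler's ruin formula bounds the probability of the answer low by
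\begin{equation}\label{eq:err}
(v/u)^w\le e^{-w|p-q|}.
\end{equation}

A comparator cannot be re-entered before the root is visited. So $1/\wt^\theta(s)$ is the probability of exiting without another visit to $s$. The walk steps up with probability at least $\beta^2$, and then reaches $w$ before $s$ with probability at least $1/(2w)$. Also, the same walk on $\mathbb Z$ never revisits its start with probability $u(1-v/u)=p-q$. Thus every state of the comparator has
\begin{equation}\label{eq:wt}
\wt^\theta(s)\le\min\{2w/\beta^2,\ 1/|p-q|\}.
\end{equation}

\textbf{Part (i):} Play $\pi_{\theta_z}$, and suppose all stages before $(j,i)$ were correct. Then $z_i=\zeta+2^jb^*$ for some $b^*\in\{0,\dots,k_j-1\}$, and
\[
p_i(\theta_z)-q_b=\beta(b^*-b-1/2)/k_j .
\]
If each comparator answers in the direction of its drift, the scanner selects $b^*$. Its output is then digit $j$ of $z_i$. The drift is at least $\beta/(2k_j)$ in absolute value, so by \eqref{eq:err} each comparator errs with probability at most $\eta/(2dm)$. The correct path contains fewer than $d\sum_jk_j<2dm$ comparators. A union bound proves (i).

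\textbf{Parts (ii) and (iii):} Let $\theta$ be arbitrary, and consider a scanner at level $j$. Its thresholds are $\beta/k_j$ apart. On each side of $p_i(\theta)$, apply the first bound in \eqref{eq:wt} to the nearest threshold and the second bound to the others. Each comparator has fewer than $2w_j$ states, so the scanner has total weight at most
\[
2w_j\Big(\frac{4w_j}{\beta^2}+2\sum_{b=1}^{k_j}\frac{k_j}{\beta b}\Big)\le c'\ell^2k_j^2=c'\ell^2m^24^{-j},
\]
where $c'$ depends only on $d,\beta,\eta$.

From any start, the expected number of visits to a state before the root is at most its weight. One pass uses at most one scanner per stage. The expected time in the decoder is therefore at most $dc'\ell^2m^2\sum_j4^{-j}$, which proves (ii).

Stage $(j,i)$ has $2^{dj+i-1}$ scanners, so level $j$ has fewer than $2^{d(j+1)}$. The total weight is at most
\[
2^dc'\ell^2m^2\sum_{j<\ell}2^{(d-2)j}\le2^dc'\ell^3m^{\max\{d,2\}}.
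\]
This proves (iii). \qed

\section{Proof of Lemma~\ref{lem:bandit}}\label{app:bandit}

\textbf{A reward identity:} Let $D_z(t)$ indicate that the transition from time $t$ to $t+1$ is a draw at $z$. Let $I_z(t)$ indicate that $s_t$ is an arm or holding state and that the latest draw was at $z$. Put $\bar r_t=r(s_t,a_t)-1/2$. Write $\E_z$ for expectation in $\cM_z$.

The current bit, if there is one, expires with probability $1/B$, whatever its value and whatever the action. Hence, for any algorithm,
\begin{align}
\E[I_z(t+1)]&=(1-1/B)\,\E[I_z(t)]+\E[D_z(t)],\label{eq:rec}\\
\E_z[\bar r_{t+1}]&=(1-1/B)\,\E_z[\bar r_t]+\epsilon\,\E_z[D_z(t)].\nonumber
\end{align}
The first equation holds for any biases of the draws. Both sequences start at zero, so
\begin{equation}\label{eq:reward}
\E_z[r(s_t,a_t)]=\tfrac12+\epsilon\,\E_z[I_z(t)]\qquad\text{for all }t.
\end{equation}

\textbf{The best policy in the class:} Under $\pi_{\theta_z}$, split the trajectory into cycles at successive entries to the root. A cycle spends expected time $\eta B$ at the root. Suppose that it spends expected time at most $\eta B$ in the decoder. \emph{This is a standing condition on $B$ in Lemma~\ref{lem:bandit}}; by Lemma~\ref{lem:decoder} it holds whenever
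\begin{equation}\label{eq:standing}
c_0\ell^2m^2\le\eta B,
\end{equation}
and we only use instances that satisfy \eqref{eq:standing}. The rest of the cycle has expected length $\bar B\ge B$. This length does not depend on the decoder's output, because all arms have the same feature. By the renewal-reward theorem and Lemma~\ref{lem:decoder}(i), the long-run mean of $I_z$ is at least
\[
\frac{(1-\eta)\bar B}{\bar B+2\eta B}\ge1-3\eta .
\]
So \eqref{eq:reward} gives $J^*\ge1/2+(1-3\eta)\epsilon$ in $\cM_z$. With $U_z=\sum_{t<T}I_z(t)$,
\begin{equation}\label{eq:regz}
\E_z[\Reg_T]\ge\epsilon\big((1-3\eta)T-\E_z[U_z]\big).
\end{equation}

\textbf{Change of measure:} We follow the argument of \citep{ACFS}. Let $\mathbb P_0$ and $\E_0$ refer to the instance in which every draw is fair. Include the indicators $D_z(t)$ in the history. Summing \eqref{eq:rec} over $t$ and $z$, and using $\sum_zI_z(t)\le1$, gives
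\[
\sum_z\sum_{t<T}\E_0[D_z(t)]\le1+T/B .
\]
The laws $\mathbb P_0$ and $\mathbb P_z$ differ only in the bits drawn at $z$. For $\epsilon\le1/4$, each such bit contributes $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$ to the relative entropy. By the chain rule,
\[
\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le4\epsilon^2(1+T/B).
\]
We have $U_z\ge0$ and $\sum_zU_z\le T$. The inequalities of Pinsker and Jensen give
\[
\frac1M\sum_z\E_z[U_z]\le\frac TM+T\epsilon\sqrt{\frac{2+2T/B}{M}}\le2\eta T .
\]
Together with \eqref{eq:regz}, this proves the first claim.

If $T\le B$ then $\epsilon\ge\eta/2$. Otherwise $\epsilon\ge\min\{1/4,\frac\eta2\sqrt{MB/T}\}$. This proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\textbf{One block:} On $\cS_R$, let $\bar P$ be the average of $P_\theta^i$ over $0\le i<\lceil4\tau\rceil$. Each row of $\bar P$ is within $1/4$ of $d^\theta$ in total variation, so any two rows are within $1/2$ of each other. Thus $\bar P$ contracts total variation distance by a factor $1/2$. It follows that every row of
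\[
\bar P^{\lceil\log_2T\rceil}=\sum_i\psi_iP_\theta^i
\]
is within $1/T$ of $d^\theta$. The product in \eqref{eq:Z} is the likelihood ratio of the block. So, conditionally on the past, the mean of $Z^\theta$ is within $1/T$ of $J(\theta)$.

Suppose $\theta$ lies in the same cube as the parameter being played. Then $|\log\rho_t^\theta|\le1/(2\sqrt H)$, and so $|\rho^\theta_t-1|\le1/\sqrt H$. Each ratio has conditional mean one. The conditional second moment of $Z^\theta$ is therefore at most $(1+1/H)^H\le3$.

\textbf{One phase:} In phase $k$, a group mean differs from the average of its conditional means by a martingale average with variance at most $3/(48\cdot4^k)$. By Chebyshev's inequality, the group mean misses $J(\theta)$ by more than $2^{-k}+1/T$ with probability at most $1/16$, conditionally on earlier groups. The median misses by that much only if at least half of the groups do. This has probability at most $2^R16^{-R/2}=2^{-R}$.

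A completed phase has $4^k\le T$. By a union bound, with probability at least $1-1/T$, every estimate in every completed phase $k$ has error at most $2\cdot2^{-k}$. On this event a maximizer of $J$ on $\Theta_T$ stays active. Each parameter that survives phase $k$ has $J^*_T-J(\theta)\le8\cdot2^{-k}$. So each parameter played in phase $k$ has $J_T^*-J(\theta)\le16\cdot2^{-k}$, which is also true for $k=1$.

\textbf{Summing over phases:} Put $D=48RH\lceil2G\sqrt H\rceil^d=\tilde O(\tau^{1+d/2})$. Phase $k$ has length $T_k\le\min\{T,4^kD\}$, so $2^{-k}T_k\le\sqrt{DT}$. There are $O(\log T)$ phases, each with at most one run per cube. Thus $\tau\nrun=O(D\log T)$, and \eqref{eq:decomp} gives
\[
\E[\Reg_T]=O\big((\sqrt{DT}+D)\log T\big).
\]
If $D\le T$, the first term dominates. Otherwise $\Reg_T\le T\le\sqrt{DT}$. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $n=|\cS_R|\le3K$. Extend $V^\theta$ by zero outside $\cS_R$. Put $X_t^*=X_t(\theta,J(\theta),V^\theta)$ and
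\[
\sigma_\theta^2(s)=\E_{a\sim\pi_\theta(\cdot|s),\,s'\sim P(\cdot|s,a)}\big[(r(s,a)-J(\theta)+V^\theta(s')-V^\theta(s))^2\big].
\]
Given the history up to $s_t$, the variable $X_t^*$ has mean zero and second moment at most $\kappa\sigma_\theta^2(s_t)$. Also $|X_t^*|\le3\kappa\tau$.

\textbf{Concentration:} For fixed $\theta$ and $s$, write $N=|I_s|$ and $\hat N(s')=\sum_{t\in I_s}\rho_t^\theta\mathbf 1\{s_{t+1}=s'\}$. With probability at least $1-1/T$, the following hold at all times, for all $\theta\in\Theta_T$ and $s,s'\in\cS_R$:
\begin{align}
&(\theta,J(\theta),V^\theta)\text{ satisfies \eqref{eq:test} at }s,\label{eq:E1}\\
&\textstyle\sum_{t\in I_s}(X_t^*)^2\le2\kappa N\sigma_\theta^2(s)+18\kappa^2\tau^2\iota,\label{eq:E2}\\
&|\hat N(s')-NP_\theta(s,s')|\le\sqrt{2\kappa NP_\theta(s,s')\iota}+\kappa\iota .\label{eq:E3}
\end{align}

For \eqref{eq:E1}, note that $|\xi X_t^*|\le1/2$. The products $\prod_{t\in I_s}(1\pm\xi X_t^*)$ are nonnegative martingales. By Ville's inequality, each ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Now use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

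For \eqref{eq:E2} and \eqref{eq:E3} we use Freedman's inequality \citep{Freedman}. It states that a sum of martingale differences, each at most $b$ and with total conditional variance at most $v$, exceeds $\sqrt{2v\iota}+b\iota$ with probability at most $e^{-\iota}$. Apply it to the first $N$ visits to $s$, for each $N\le T$. For \eqref{eq:E2} take $b=9\kappa^2\tau^2$ and $v=b\kappa N\sigma_\theta^2(s)$. For \eqref{eq:E3} take $b=\kappa$ and $v=\kappa NP_\theta(s,s')$. The total failure probability is at most $5n^2T|\Theta_T|e^{-\iota}\le1/T$.

Call an episode \emph{good} if \eqref{eq:E1}--\eqref{eq:E3} hold at its start. This is determined by earlier data. Other episodes contribute at most $1$ to the expected sum in \eqref{eq:decomp}.

\textbf{The error at one state:} Let $(\theta,g,v)$ be chosen in a good episode. By \eqref{eq:E1}, $g\ge J_T^*$. So $\Delta=g-J(\theta)$ satisfies $0\le J_T^*-J(\theta)\le\Delta\le1$. Put $u=v-V^\theta$, so that $|u|\le2\tau$. Fix $s\in\cS_R$ and define
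\[
f(s')=u(s')-u(s)-\Delta,\quad
e_1(s)=\Big|\sum_{s'}P_\theta(s,s')f(s')\Big|,\quad
e_2(s)=\sum_{s'}P_\theta(s,s')f(s')^2 .
\]
Then $|f|\le5\tau$. For $t\in I_s$ we have $X_t(\theta,g,v)=X_t^*+Y_t$, where $Y_t=\rho_t^\theta f(s_{t+1})$. Both triples pass the test \eqref{eq:test}. With sums over $I_s$, this gives
\[
\Big|\sum Y_t\Big|\le3\xi\sum(X_t^*)^2+2\xi\sum Y_t^2+2\iota/\xi .
\]
By \eqref{eq:E3}, $\hat N(s')\le2NP_\theta(s,s')+2\kappa\iota$, and so
\[
\sum Y_t^2\le\kappa\sum_{s'}\hat N(s')f(s')^2\le2\kappa Ne_2(s)+50\kappa^2n\tau^2\iota .
\]
Also $\sum Y_t=\sum_{s'}\hat N(s')f(s')$. By \eqref{eq:E3}, Cauchy--Schwarz and the AM--GM inequality,
\[
Ne_1(s)\le\Big|\sum Y_t\Big|+\sqrt{2\kappa nN\iota\,e_2(s)}+5\kappa n\tau\iota
\le\Big|\sum Y_t\Big|+\frac{Ne_2(s)}{100\tau}+55\kappa n\tau\iota .
\]
Combine these three bounds with \eqref{eq:E2} and $\xi\le1/(400\kappa\tau)$. We obtain
\begin{equation}\label{eq:local}
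e_1(s)\le6\kappa\xi\sigma_\theta^2(s)+\frac{e_2(s)}{50\tau}+\frac{2\iota/\xi+56\kappa n\tau\iota}{\max\{1,N(s)\}} .
\end{equation}
This also holds when $N(s)=0$, because $e_1\le5\tau$.

\textbf{Summing along the trajectory:} Each completed episode doubles a count or raises it from zero to one. So we may take $\nrun=n(1+\log_2T)+1$. For a quantity $y$, let $\langle y\rangle$ be the expectation of its sum over the steps of good episodes, evaluated at the current state.

The $j$th visit to $s$ occurs in an episode with $\max\{1,N(s)\}\ge j/2$. Thus
\[
\langle1/\max\{1,N\}\rangle\le2n(1+\ln T).
\]
Since $e_1=|P_\theta u-u-\Delta|$, inequality \eqref{eq:tel} gives
\begin{equation}\label{eq:Delta}
\langle\Delta\rangle\le\langle e_1\rangle+4\tau\nrun .
\end{equation}
Every function $\varphi$ satisfies
\[
\sum_{s'}P_\theta(s,s')(\varphi(s')-\varphi(s))^2=(P_\theta\varphi^2-\varphi^2)(s)-2\varphi(s)(P_\theta\varphi-\varphi)(s).
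\]
Taking $\varphi=u$ gives $e_2\le2(P_\theta u^2-u^2)+8\tau e_1+10\tau\Delta$. Taking $\varphi=V^\theta$, for which $|P_\theta V^\theta-V^\theta|\le1$, gives $\sigma_\theta^2\le2(P_\theta(V^\theta)^2-(V^\theta)^2)+6\tau$. By \eqref{eq:tel} and \eqref{eq:Delta},
\[
\langle e_2\rangle\le18\tau\langle e_1\rangle+56\tau^2\nrun,\qquad
\langle\sigma_\theta^2\rangle\le6\tau T+4\tau^2\nrun .
\]
Now sum \eqref{eq:local}, and move the resulting term $\frac{18}{50}\langle e_1\rangle$ to the left. This yields
\[
\langle e_1\rangle=\tilde O\big(\xi\tau T+n/\xi+n^2\tau\big)=\tilde O\big(\sqrt{\tau KT}+\tau K^2\big).
\]
The theorem follows from \eqref{eq:Delta} and \eqref{eq:decomp}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part (b) follows by running whichever algorithm has the smaller bound. For part (a), fix $\eta\in(0,1/10]$. Put $B=\tau/6$ and $c_1=6c_0/\eta+4/\beta$. Let $\ell$ be the largest integer for which $m=2^\ell$ satisfies
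\[
c_1\ell^3m^2\le\tau\qquad\text{and}\qquad c_1\ell^3m^d\le K .
\]
Since $K\ge\tau\ge\tau_0$, a large enough $\tau_0$ ensures that $\ell\ge1$, $M\ge1/\eta$ and $B\ge\max\{2/\eta,1/\beta\}$. The first inequality gives \eqref{eq:standing}. One of the two inequalities fails at $\ell+1$, and $\ell+1\le\log_2\tau$. Hence, for some $c_2>0$,
\begin{equation}\label{eq:M}
M\ge c_2\,\Gamma/(\log\tau)^{3d}.
\end{equation}

\textbf{The instances are admissible:} Under each $\pi_\theta$, every state can be reached from the root and can reach it. So the chain is irreducible and $\Chit=0$.

The expected time to leave the decoder is at most $\eta B$. The expected time to leave an arm is at most $1/\beta$, and to leave a holding state it is $B$. The root is thus hit in expected time at most $3B$. Lemma~\ref{lem:basic}(iv) gives $\Cces\le6B=\tau$.

Each of the $2M$ arm states has weight at most $1/\beta$, and each holding state has weight $B$. By Lemmas~\ref{lem:basic}(iv) and~\ref{lem:decoder}(iii), and because $\tau\le K$,
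\[
\Ctar\le c_0\ell^3m^{\max\{d,2\}}+\frac{2M}\beta+2B\le\frac K{60}+\frac K2+\frac K3\le K .
\]
Thus every $\cM_z$ lies in $\mathfrak M(0,K,\tau)$.

\textbf{The bound:} By Lemma~\ref{lem:bandit} and \eqref{eq:M}, every algorithm has, on some $\cM_z$,
\begin{equation}\label{eq:final}
\E[\Reg_T]\ge(1-5\eta)\epsilon T,\qquad\text{where}\quad
\epsilon T\ge c_3\min\big\{T,\ \sqrt{\tau\Gamma T}(\log\tau)^{-3d/2}\big\}.
\end{equation}
Take $\eta=1/10$. For the term $h$, consider a deterministic path of $\lfloor h\rfloor$ states with reward $0$ that ends in an absorbing state with reward $1$. It has $\Chit=\lfloor h\rfloor$ and $\Ctar=\Cces=0$, and it forces regret $\min\{T,\lfloor h\rfloor\}$. The larger of the two bounds gives (a). \qed

\begin{remark}[Ergodic MDPs]
The hard instances are aperiodic, with mixing time $t_{\mathrm{mix}}=O(\tau)$. Indeed, from any state the chain reaches the root by time $\lceil6B\rceil$ with probability at least $1/2$. It then stays there until that time with probability at least $(1-1/(\eta B))^{\lceil6B\rceil}$, which is bounded below in terms of $\eta$. Since also $\Cces\le2t_{\mathrm{mix}}$, the minimax regret over ergodic MDPs is $\tilde\Theta(\min\{T,t_{\mathrm{mix}}^{(d+2)/4}\sqrt T\})$ for large $t_{\mathrm{mix}}$. In particular, the lower bounds need no periodicity.
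\end{remark}

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

\textbf{The class:} Let $\cA=\{1,\dots,d\}\times\{1,2,3,4\}$ and $\cX=\{\mathsf{on},\mathsf{off}\}$. At feature $\mathsf{off}$, every policy is uniform. At feature $\mathsf{on}$, the four actions with first index $i$ have probabilities
\[
\frac{2+\cos\theta_i}{8d},\qquad\frac{2-\cos\theta_i}{8d},\qquad\frac{2+\sin\theta_i}{8d},\qquad\frac{2-\sin\theta_i}{8d}.
\]
The first two derivatives of $\log(2+\cos y)$ are $-\sin y/(2+\cos y)$ and $-(1+2\cos y)/(2+\cos y)^2$. Both lie in $[-1,1]$, so we may take $G_1=G_2=1$. At feature $\mathsf{on}$ the Fisher matrix is diagonal, with entries
\[
\frac1{8d}\Big(\frac{4\sin^2\theta_i}{4-\cos^2\theta_i}+\frac{4\cos^2\theta_i}{4-\sin^2\theta_i}\Big)\ge\frac1{8d}.
\]
The cube $[0,7]^d$ represents every policy in the class, and Assumptions~\ref{as:score}--\ref{as:nd} hold on it. We use the instances of Appendix~\ref{app:main} with $x_1=\dots=x_d=\mathsf{on}$, $x_\star=\mathsf{off}$ and $\eta=(1-\gamma)/10$.

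\textbf{The hypotheses of \citep{GA}:} A cycle spends expected time $\eta B$ at the root and has expected length at most $4B$. So $d^\theta(s_\circ)\ge\eta/4$, and $F(\theta)\succeq\frac{\eta}{32d}I=\frac{1-\gamma}{320d}I$. The function $J$ is infinitely differentiable and periodic, hence $L$-smooth for some $L$.

Take one-hot critic features, so that $\epsilon_{\mathrm{app}}=0$. The critic matrix is $\operatorname{diag}(d^\theta)(I-P_\theta)$, and by irreducibility its kernel consists of the constant vectors. Its quadratic form is $\frac12\E_\theta[(f(s)-f(s'))^2]$, which is positive for non-constant $f$. Continuity and periodicity in $\theta$ give a uniform $\lambda>0$.

\textbf{The approximation error:} By \eqref{eq:reward}, no policy in $\cM_z$ has average reward above $1/2+\epsilon$. This value is attained by playing $a_1$ at $(z,0)$ and $(z,1)$, and uniformly elsewhere. By \eqref{eq:reward} again, any optimal policy has $I_z=1$ with long-run frequency one, so it visits the root with frequency zero. Holding states, and actions other than $a_1$ at an arm, lead to the root with probability $1/B$. Thus $\nu^*$ is supported on the two pairs $((z,y),a_1)$. The score vanishes there, because their feature is $\mathsf{off}$.

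Under $\pi_\theta$, couple the trajectories from $(z,1)$ and $(z,0)$ using the same actions and the same randomness. Their rewards differ by one until the initial bit expires, and the trajectories coincide afterwards. Hence $V^\theta(z,1)-V^\theta(z,0)=B$, and
\[
A^\theta((z,y),a_1)=y-J(\theta)+\frac1B\Big(\frac12+\epsilon-y\Big)B=\frac12+\epsilon-J(\theta).
\]
By \eqref{eq:reward}, this lies in $[0,\epsilon]$ for every $\theta$. Therefore $\sqrt{2\epsilon_{\mathrm{bias}}}\le\epsilon$. Since $1-5\eta=\gamma+(1-\gamma)/2$, inequality \eqref{eq:final} gives
\[
\E[\Reg_T]\ge\gamma\,T\sqrt{2\epsilon_{\mathrm{bias}}}+\frac{1-\gamma}2\,\epsilon T .
\]
The lower bound on $\epsilon T$ in \eqref{eq:final} completes the proof. \qed

\end{document}
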